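# Smoothed Polynomial Bounds for the Main Routine of the Recursive Minimum Norm Point Algorithm under Rapidly Decreasing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the main routine of the Kise–Sekitani algorithm on $m$ points and rays of $E^n$ perturbed by Gaussian noise of size $\sigma$. The norm is a weighted Euclidean norm, and the routine starts far out along the axis of least weight. The expected number of iterations is polynomial in $m$, $n$ and $1/\sigma$ if consecutive weights differ by a fixed power of $mn/\sigma$. For the weights $2^{-j}$ it is quasi-polynomial, and it is polynomial when $n-m$ exceeds a constant multiple of $\log(mn/\sigma)$. The same bounds hold for the total arithmetic work if Wolfe's method replaces the recursive call. Consequently, steepest descent for linear programming, started at a feasible origin, has polynomial smoothed complexity after a diagonal scaling that depends only on $m$, $n$ and $\sigma$.

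## 1. Introduction

Finite algorithms for the minimum norm point problem have long been faster in experiments than their theory can explain. Wolfe's algorithm [16] is exponential in the worst case [4], [5], and the standard estimates based on the conditioning of a polytope do not become polynomial under random perturbation [11].

Another family of methods moves a supporting hyperplane. It includes the dual algorithm of Fujishige and Zhan [6], the recursive algorithm of Sekitani and Yamamoto [12], and its extension $\mathcal N_P$ to points and rays by Kise and Sekitani [7]. The last paper proves finiteness and a quadratic bound in the plane, and reports good behavior on random data. A special case of its main routine is the steepest descent method for linear programming [3], [8], which is exponential in the worst case [10].

We know of no polynomial bound for this routine in the smoothed model of Spielman and Teng [14], where arbitrary data are slightly perturbed at random. Such bounds are known for parametric paths, such as the shadow vertex path [1], [14] and the Lasso path [9]. Each point of a parametric path solves a problem that can be stated in advance, whereas an iterate of $\mathcal N_P$ depends on the whole preceding run.

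Let $a_1,\dots,a_m\in E^n$, $n\ge2$, be the rows of a matrix $A$. These *generators* are divided into a nonempty set $P$ of points and a set $R$ of rays. Write $C(P)$ for the convex hull and $Cone(R)$ for the conical hull. We consider

$$\min\{\,\|Dy\| \mid y\in C(P)+Cone(R)\,\},\tag{1.1}$$

where $D$ is diagonal with weights $d_1\ge\dots\ge d_n\ge0$ and $d_{n-1}>0$. This is the Euclidean problem for the generators $Da_i$.

Throughout, the entries of $A$ are independent Gaussian variables with arbitrary means in $[-1,1]$ and standard deviations in $[\sigma,1]$. We put $L=100mn/\sigma$. The *width* $b$ of $D$ is the largest number of weights in an interval $[t,Lt]$ with $t>0$. Logarithms have base 2, and $C$ is a sufficiently large absolute constant.

We adjoin the last unit vector $e_n$ as a ray and start far out along it. This requires the rays of $R$ to have positive last coordinates. Section 5 shows how to solve (1.1) itself without that condition. Our results are as follows.

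1. The expected number of iterations is at most $L^{O(b)}$ (Theorem 3.4). This is polynomial if $d_{j+1}\le L^{-\alpha}d_j$ for a fixed $\alpha>0$, and is $L^{O(\log L)}$ if $d_{j+1}\le d_j/2$.
2. Suppose that $d_j$ is within a factor $L$ of $r^{-j}$, where $1<r\le2$. The expected number of iterations until the routine stops or the norm falls below $L^Cr^{-n}$ is $L^{O(1/\log r)}$. If $m\le n-C\log L/\log r$, this bounds the whole run (Theorem 4.4).
3. For linear programming, and for testing whether the polyhedron contains the origin, the weights are ours to choose. The routine can therefore be made smoothed polynomial for both problems, given a feasible origin in the first (Section 5).

The reason is that at any moment the current minimum norm point nearly vanishes in the heavy coordinates, while the normal of the hyperplane has hardly moved in the light ones. The history of the run therefore matters only through a few coordinates between them.

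The idea of separating the scales was suggested by Borgwardt's dimension-by-dimension method [2], although we use no shadow bound. The change of variables in Section 2 follows the style of [2], [14], and Lemma 2.2 is a many-constraint version of the smoothed nondegeneracy studied in [13]. Section 4 uses the observation that many steps in a short stretch force many nearly degenerate indices, as Li and Singer [9] do for the Lasso.

In Section 2 we prove the key counting theorem. In Section 3 we state the algorithm and bound its length in terms of the width. Section 4 treats geometric weights, and Section 5 gives the consequences.

## 2. Preliminary

We write $X\lesssim Y$ for $X\le L^{O(1)}Y$, where the exponent is an absolute constant. Let $\chi_i=1$ for a point and $\chi_i=0$ for a ray. For $y\in E^n$ put

$$\rho=\|Dy\|,\qquad v=D^2y,\qquad f_i=a_i^tv-\chi_i\rho^2 .\tag{2.1}$$

By Theorem 2.1 of [7], a point $y$ of the polyhedron solves (1.1) if and only if $f_i\ge0$ for every generator.

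We first count the nearly optimal index sets of one random linear program. Let $H$ be a $p\times k$ matrix, $\beta\in E^p$ and $g\in E^k$, where $p,k\le L$. Suppose that all their entries are independent Gaussian variables with means in $[-L^3,L^3]$ and standard deviations in $[1/L,L]$. Call these data *bounded* if no entry exceeds $2L^3$ in absolute value. This fails with probability at most $e^{-L^2}$.

A set $T\subseteq\{1,\dots,p\}$ is *$\varepsilon$-optimal* if there are $z\in[-1,1]^k$ and $\mu\in[0,1]^p$, with $\mu$ supported in $T$, such that $s=Hz+\beta$ and $u=H^t\mu+g$ satisfy

$$s_i\ge-\varepsilon\ \text{ for every } i,\qquad s_i\le\varepsilon\ \text{ for } i\in T,\qquad \|u\|_\infty\le\varepsilon .$$

We compare these sets with a saddle point $(z^*,\mu^*)$ of

$$\max_{z\in[-2,2]^k}\ \min_{\mu\in[0,2]^p}\ g^tz+\mu^t(Hz+\beta).$$

Define $s^*$ and $u^*$ accordingly, and put $I=\{i\mid 0<\mu_i^*<2\}$ and $J=\{j\mid |z_j^*|<2\}$. Then $s^*_I=0$, $u^*_J=0$, and

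$$s_i^*\ge0\ \text{ if }\mu_i^*=0,\qquad s_i^*\le0\ \text{ if }\mu_i^*=2,\qquad z_j^*u_j^*\ge0\ \text{ if }j\notin J.\tag{2.2}$$

Almost surely every square submatrix of $H$ is nonsingular. Also, for each of the finitely many choices of $J$ and of boundary values outside $J$, almost surely at most $|J|$ entries of $Hz+\beta$ can vanish together. The symmetric statement holds for $I$. Hence $|I|=|J|$ and the inequalities (2.2) are strict. The components of two saddle points are interchangeable, so strictness and the nonsingularity of $H_{IJ}$ make the saddle point unique.

The *pattern* $\pi$ consists of $I$, $J$ and the boundary values of the other variables. Its *free coordinates* are

$$\omega=\big(\mu^*_I,\ (s_i^*)_{i\notin I},\ z^*_J,\ (u_j^*)_{j\notin J}\big).$$

They range over a product $\Omega_\pi$ of open intervals of length at least 2. For a fixed pattern, the equations $\beta=s^*-Hz^*$ and $g=u^*-H^t\mu^*$ change the variables from $(H,\beta,g)$ to $(H,\omega)$. On the event that the pattern is $\pi$, the density of $(H,\omega)$ is therefore

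$$(\det H_{IJ})^2\,\varphi_H(H)\,\varphi_\beta(s^*-Hz^*)\,\varphi_g(u^*-H^t\mu^*),\qquad \omega\in\Omega_\pi,\tag{2.3}$$

where the $\varphi$'s are the given Gaussian densities.

**Lemma 2.1.** *Let $K\ge1$ be an integer and $\delta>0$.*

*(a) Condition on $H$ and $\pi$, and prescribe intervals of length $\delta$ for $K$ free coordinates. The probability that the data are bounded and these coordinates lie in their intervals is at most $(L^{O(1)}\delta)^K$.*

*(b) The probability that $H_{IJ}$ has at least $K$ singular values not exceeding $\delta$ is at most $(L^{O(1)}\delta)^K$.*

Proof: (a) There is $\eta=L^{-O(1)}\le1/4$ such that, starting from bounded data, moving each free coordinate by at most $\eta$ within $\Omega_\pi$ changes the logarithm of (2.3) by at most 1. We may assume $\delta\le\eta$. Intersect each prescribed interval with the corresponding interval of $\Omega_\pi$. In at least one direction it can be translated by $0,\delta,\dots,\lfloor\eta/\delta\rfloor\delta$ without leaving that interval. We obtain at least $(\eta/\delta)^K$ translates of the event, disjoint up to null sets, each having at least $1/e$ times its probability. This proves (a).

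(b) On this event there is a $K$-dimensional space of vectors $w\in E^I$ with $\|w^tH_{IJ}\|\le\delta\|w\|$. Take a basis of it, and let $Z\subseteq I$ index a $K\times K$ minor of largest absolute value. Let $i$ be the first index of $Z$. By Cramer's rule the space contains a vector with $w_i=1$, with zeros on $Z\setminus\{i\}$, and with $\|w\|_\infty\le1$. So the row $\zeta=H_{iJ}$ is within $\delta\sqrt L$ of the span of the rows indexed by $I\setminus Z$. That span has codimension $K$.

Fix $\pi$ and $Z$, and condition on $\omega$ and on all entries of $H$ outside $\zeta$. By (2.3), the density of $\zeta$ is proportional to $(\nu^t\zeta)^2\psi(\zeta)$. Here $\nu$ is a unit normal to the other rows of $H_{IJ}$, and $\psi$ is a Gaussian density. Since $z^*$ and $\mu^*$ lie in fixed boxes, the inverse covariance of $\psi$ has norm $\lesssim1$.

It follows that the normalizing integral is at least $L^{-O(1)}$ and that the event has $\psi$-probability at most $(L^{O(1)}\delta)^K$. On the event, $(\nu^t\zeta)^2\le L\delta^2$, and we may assume $\delta\le1$. Summing over at most $L^K$ sets $Z$ and averaging over $\pi$ proves (b). □

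**Lemma 2.2.** *There is an absolute constant $c$ such that, for $\varepsilon\le L^{-c}$, the number $X$ of $\varepsilon$-optimal sets satisfies $\mathbb E X^2\lesssim1$.*

Proof: Put $\delta=\varepsilon^{1/3}$. We show, for every $K\ge1$, that

$$\Pr[\text{the data are bounded and some $\varepsilon$-optimal $T$ has }|T\triangle I|\ge6K]\le(L^{O(1)}\delta)^K,\tag{2.4}$$

where the exponent does not depend on $c$.

Call a row or column index *critical* if its free coordinate is within $\delta$ of an end of its interval. By Lemma 2.1 and a union bound, we may assume that fewer than $K$ indices are critical and that $H_{IJ}$ has fewer than $K$ singular values at most $\delta$.

Let $(z,\mu)$ certify that $T$ is $\varepsilon$-optimal. The identity $(\mu-\mu^*)^t(s-s^*)=(z-z^*)^t(u-u^*)$ gives

$$\sum_i\mu_i^*s_i+\sum_i(\mu_i-\mu_i^*)s_i^*+\sum_j(z_j^*-z_j)u_j^*=\mu^ts-(z-z^*)^tu\le4L\varepsilon .$$

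The terms of the first sum are at least $-2\varepsilon$, and the other terms are nonnegative by (2.2). So every term is at most $6L\varepsilon<\delta$. Because $z$ and $\mu$ lie in the smaller boxes, every $j\notin J$ and every $i$ with $\mu_i^*=2$ is critical.

Let $I_0$ be $I$ with the critical rows removed, and let $I_1$ be $I$ with the critical rows added. The same bound on the terms gives

$$|s_i-s_i^*|\le6L\delta^2\quad(i\in I_0),\qquad |\mu_i-\mu_i^*|\le6L\delta^2\quad(i\notin I_1).\tag{2.5}$$

Let $H_0$ consist of the rows $I_0$ of $H$. Consider the vectors supported on $J$ that lie in the singular subspace of $H_{IJ}$ for values above $\delta$ and are annihilated by the rows $I\setminus I_0$. They form a subspace of $E^k$ of codimension less than $2K$, on which $H_0$ multiplies lengths by more than $\delta$. Hence the singular subspace $V$ of $H_0$ for values at most $\delta$, including the kernel, has dimension less than $2K$. By (2.5), the distance from $z-z^*$ to $V$ is $\lesssim\delta$.

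The ball of radius $3\sqrt L$ in $V$ has a $\delta$-net of size $(L^{O(1)}/\delta)^{2K}$. This net is determined by $H$, $\pi$ and the set of critical indices. For $i\in T\setminus I$ we have $|s_i^*+(H(z-z^*))_i|\le\varepsilon$. Thus one net point confines each of the free coordinates $s_i^*$, $i\in T\setminus I$, to an interval of length $L^{O(1)}\delta$. Apply Lemma 2.1(a) and sum over the critical sets, the net points and the choices of $3K$ rows. The probability that $|T\setminus I|\ge3K$ for some $T$ is at most

$$L^{O(K)}\delta^{-2K}\delta^{3K}=(L^{O(1)}\delta)^K.$$

Similarly, $u_J^*=0$ and (2.5) give $\|H_{I_1J}^t(\mu-\mu^*)_{I_1}\|\lesssim\delta^2$. The singular subspace of $H_{I_1J}^t$ for values at most $\delta$ has dimension less than $|I_1\setminus I|+K<2K$. So $(\mu-\mu^*)_{I_1}$ is within $L^{O(1)}\delta$ of a net of the same size. For $i\in I\setminus T$, the free coordinate $\mu_i^*$ equals $-(\mu-\mu^*)_i$. The same union bound applies to $|I\setminus T|\ge3K$, and (2.4) follows.

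At most $(p+1)^{6K}$ sets differ from $I$ in fewer than $6K$ elements. Therefore

$$\mathbb E X^2\le4^pe^{-L^2}+\sum_{K\ge1}(p+1)^{12K}(L^{O(1)}\delta)^{K-1}\lesssim1$$

when $c$ is large enough. □

We return to the matrix $A$. A set $T\subseteq\{1,\dots,m\}$ is *$(\varepsilon,B)$-visible* if there are an integer $0\le k<n$, a number $h$ with $|h|\le L^2$, a vector $\xi\in E^n$, and a vector $\mu\ge0$ supported in $T$, such that $\|\xi\|_\infty=\|\mu\|_\infty=1$ and

$$a_i^t\xi-\chi_ih\ge-\varepsilon\ \text{ for every }i,\qquad a_i^t\xi-\chi_ih\le\varepsilon\ \text{ for }i\in T,\tag{2.6}$$

$$|(A^t\mu)_j|\le\varepsilon\ \text{ for }j\le k,\qquad \xi_j=0\ \text{ for }k+B<j<n.\tag{2.7}$$

**Theorem 2.3.** *There is an absolute integer $c_0$ such that, for every integer $B\ge1$, the family $\mathcal F$ of $(L^{-c_0},B)$-visible sets satisfies $\mathbb E|\mathcal F|^2\le L^{O(B)}$. It suffices that the standard deviations lie in $[1/L,1]$.*

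Proof: Put $\varepsilon=L^{-c_0}$. The event

$$|a_{ij}|\le L\quad\text{for all }i,j\tag{2.8}$$

fails with probability at most $e^{-L^2/4}\le4^{-m-1}$, so we may assume it.

For a visible set $T$ choose $i_0$ and $j_0$ with $\mu_{i_0}=|\xi_{j_0}|=1$, and put $F=\{1,\dots,k\}\setminus\{j_0\}$. Round $h$ and the coordinates of $\xi$ outside $F\cup\{j_0\}$ toward zero to multiples of $\varepsilon/L^2$. Then (2.6) holds with $2\varepsilon$ in place of $\varepsilon$. Label $T$ by $k,i_0,j_0,\xi_{j_0}$ and the rounded numbers. By (2.7) there are $L^{O(B)}$ possible labels.

For a fixed label let $H$ be the submatrix of $A$ with rows $i\ne i_0$ and columns $F$. Put

$$g=(a_{i_0j})_{j\in F},\qquad \beta_i=\sum_{j\notin F}a_{ij}\xi_j-\chi_ih\quad(i\ne i_0).$$

The entries of $H$, $g$ and $\beta$ depend on disjoint sets of entries of $A$. Since $|\xi_{j_0}|=1$, each $\beta_i$ has standard deviation at least $1/L$. Thus Lemma 2.2 applies when $c_0$ is large enough. For every $T$ with this label, $T\setminus\{i_0\}$ is $2\varepsilon$-optimal and determines $T$. Summing over the labels by the Cauchy–Schwarz inequality proves the theorem. □

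## 3. Algorithm $\mathcal N_W$ and Its Expected Length

Adjoin the unperturbed ray $a_0=e_n$, with $\chi_0=0$. For $x\in E^n$ define

$$h(x)=\min_{p\in P}p^tx,\qquad s_i(x)=a_i^tx-\chi_ih(x),\qquad T(x)=\{i\mid s_i(x)=0\}.$$

Call $x$ *admissible* if $s_i(x)\ge0$ for every $i$.

We describe Wolfe's method [16] in a form that also allows rays, as in [15]. The *flat* of an index set $S$ consists of the vectors $\sum_{i\in S}\lambda_ia_i$ with $\sum_{i\in S}\chi_i\lambda_i=1$. A *corral* is a set $S$ with positive coefficients $\lambda_i$ that represent a minimizer $y$ of $\|Dy\|$ on this flat. In the notation (2.1), $f_i=0$ for $i\in S$, and $S$ determines $\rho$.

A *major cycle* inserts an index $i$ with $f_i<0$ and moves the coefficients toward those of a minimizer on the enlarged flat. Whenever a coefficient reaches zero, its index is deleted and the target is recomputed. The cycle ends at a new corral.

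**Algorithm $\mathcal N_W(P,R)$**

Step 0 : Choose an admissible $x_0$ with $\|x_0-e_n\|_\infty\le L^{-C}$ and put $x:=x_0$. Let $S$ consist of one point indexed by $T(x)$.

Step 1 : If $x=0$, stop.

Step 2 : While some $i\in T(x)$ has $f_i<0$, perform a major cycle with any such $i$.

Step 3 : If $f_i\ge0$ for every $i$, stop with the solution $y$.

Step 4 : Put $t:=\min\{-s_i(x)/f_i\mid f_i<0\}$ and $x:=x+tv$. Go to Step 1.

Since $S$ contains a point and $f_i=0$ on $S$, Step 4 gives

$$h(x+tv)=h(x)+t\rho^2,\qquad s_i(x+tv)=s_i(x)+tf_i.\tag{3.1}$$

So $x$ stays admissible and $S\subseteq T(x)$ throughout.

**Lemma 3.1.** *Suppose that $d_n>0$ and that every ray of $R$ has a positive last coordinate. Let $p\in P$ and let $M$ be sufficiently large. Then $x_0=e_n+D^2p/(Md_n^2)$ is allowed in Step 0. The algorithm $\mathcal N_P$ of [7], applied to $Da_0,\dots,Da_m$ from the point $D(p+Me_n)$, follows the main iterations of $\mathcal N_W$ and stops no later.*

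Proof: The first assertion holds because $x_0\to e_n$ as $M\to\infty$. Let $\hat x$ be the iterate of $\mathcal N_P$. Initially $D\hat x$ is a positive multiple of $x$. While this holds, the generators passed to the recursive call are those of $T(x)$. By the optimality condition, the call returns the vector $Dy$ found in Step 2.

The algorithm $\mathcal N_P$ then makes the test of Step 3. If the test fails, it replaces $\hat x$ by $(1-\lambda)\hat x+\lambda Dy$, where $\lambda\in(0,1)$ is the first value at which a new generator becomes tight. This is Step 4 up to a positive factor. If $x=0$, then $\hat x=0$ is the solution and $\mathcal N_P$ stops as well. □

A *state* is the tuple $(x,S,\lambda,y)$ after Step 0 or after a major cycle. Every state has $x\ne0$. Let $N$ be the largest number of states over all choices in Steps 0 and 2, with $N=0$ if no start is allowed.

Every execution of Step 2 after the first produces a state. So there are at most $N+1$ main iterations, and the arithmetic work of $\mathcal N_W$ is at most $N+1$ times a polynomial in $m$ and $n$.

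**Lemma 3.2.** *Consecutive states, the later marked by primes, satisfy $\rho'<\rho$, $S\cup S'\subseteq T(x')$ and*

$$\|D(y-y')\|^2\le(m+1)(\rho^2-\rho'^2).\tag{3.2}$$

*Every state with $\rho>0$ satisfies, for all $j$,*

$$d_j|y_j|\le\rho,\qquad |v_j|\le d_j\rho,\qquad |(x-x_0)_j|\le\frac{d_j}{\rho}\,\big(h(x)-h(x_0)\big).\tag{3.3}$$

Proof: Since $f_i<0$, the minimizer on the enlarged flat has smaller norm and a positive coefficient at $i$. So the first move of a major cycle has positive length, and $\rho'<\rho$. The inclusion follows from (3.1).

A cycle has at most $m+1$ moves. Each goes toward the minimizer of a flat containing the current point, so its squared weighted length is at most the decrease in $\|Dy\|^2$. The Cauchy–Schwarz inequality gives (3.2).

The first two bounds of (3.3) are immediate. An earlier execution of Step 4, with step $t$ and norm $\tilde\rho\ge\rho$, changed $x_j$ by at most $td_j\tilde\rho\le(d_j/\rho)\,t\tilde\rho^2$. Summing and using (3.1) gives the third bound. □

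In particular no corral is repeated, and $N\le2^{m+1}$. From now on we omit the index 0 from $S$, $T(x)$ and $\lambda$. Each set $S$ then belongs to at most two states. Moreover $\|\lambda\|_\infty\ge1/m$, and $(A^t\lambda)_j=y_j$ for $j<n$.

**Lemma 3.3.** *Assume (2.8), and let $\varepsilon=L^{-c}$ for an integer $1\le c\le C-3$. In every state with $\rho>0$, both $S$ and $T(x)$ are $(\varepsilon,(2c+6)b)$-visible.*

Proof: Let $k$ be the number of indices $j<n$ with $d_j\ge L\rho/\varepsilon$, and put $\mu=\lambda/\|\lambda\|_\infty$. By (3.3), $|(A^t\mu)_j|\le m\rho/d_j\le\varepsilon$ for $j\le k$.

Call $j$ *light* if $d_j\le\varepsilon\rho L^{-5}$. Since $|h(x)|\le L^2\|x\|_\infty$, (3.3) and Step 0 give

$$|(x-e_n)_j|\le\varepsilon L^{-3}(\|x\|_\infty+3)\quad\text{for light }j.$$

If any index is light, then $n$ is light, and hence $\|x\|_\infty\ge1/2$. Thus $|x_j|\le7\varepsilon L^{-3}\|x\|_\infty$ for light $j<n$.

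Obtain $\xi$ from $x/\|x\|_\infty$ by setting these coordinates to zero, and put $h=h(x)/\|x\|_\infty$. Then (2.6) holds for $T(x)$ and for its subset $S$. The indices $k<j<n$ that are not light have weights in an interval whose ends have ratio $L^{2c+6}$. There are at most $(2c+6)b$ of them, which proves (2.7). □

**Theorem 3.4.** *In the Gaussian model of Section 1, for weights of width $b$, the algorithm $\mathcal N_W$ satisfies $\mathbb E N\le L^{O(b)}$. The same bound holds for the expected number of main iterations of $\mathcal N_P$ started as in Lemma 3.1.*

Proof: Let $\mathcal F$ be the family of $(L^{-c_0},(2c_0+6)b)$-visible sets. At most one state has $\rho=0$, so Lemma 3.3 gives $N\le2|\mathcal F|+1$ under (2.8). The failure of (2.8) contributes at most 1 to the expectation. Apply Theorem 2.3 and Lemma 3.1. □

## 4. Geometric Weights

In this section we assume that $1<r\le2$ and

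$$L^{-1}r^{-j}\le d_j\le Lr^{-j}\quad\text{for }j<n.\tag{4.1}$$

Put $q=\lceil\log L/\log r\rceil$, so that $L\le r^q\le2L$ and $b=O(q)$. Theorem 3.4 gives the bound $L^{O(q)}$. We improve it to $2^{O(q)}$ by using the visible sets only in a union bound, which shows that the submatrices met during the run are well conditioned.

Let $\varepsilon=L^{-c_0}$ and $\tau=\varepsilon L^{-3}$. Write $A=A'+\tau G$, where $G$ has standard Gaussian entries and is independent of $A'$. The standard deviations in $A'$ are still at least $1/L$. Let $B=(2c_0+8)b$, and let $\mathcal F$ be the family of $(\varepsilon,B)$-visible sets *of $A'$*.

We assume (2.8) and $|G_{ij}|\le L$ for all $i,j$. The complement contributes $O(1)$ to $\mathbb EN$. Under these assumptions an $(\varepsilon/L,B)$-visible set of $A$ belongs to $\mathcal F$. By Lemma 3.3, $\mathcal F$ contains $S$ and $T(x)$ for every state with $\rho>0$.

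Put

$$K=c_1q,\qquad \theta=r^{-K},\qquad \gamma=\tau L^{-10},$$

where $c_1$ is a large absolute integer. The exponents hidden in $\lesssim$ below do not depend on $c_1$. Since $\theta\le L^{-c_1}$, an inequality $1\lesssim\theta$ is a contradiction. We choose $C$ after $c_1$, so that $L^{-C}\le\theta^4$ and $C\log L/\log r\ge7K$.

Let $\mathcal U$ be the family of sets that differ from a member of $\mathcal F$ in at most $5K$ elements. A subscript $[l]$ denotes the first $l$ coordinates.

**Lemma 4.1.** *Given $A'$, the following statements hold for all $U\in\mathcal U$ and $0\le l<n$, except with probability at most $|\mathcal F|L^{-K}$.*

*(a) If $l\ge|U|+K$, then $\|(A^t\mu)_{[l]}\|\ge\gamma\|\mu\|$ for every $\mu$ supported in $U$.*

*(b) If $|U|\ge l+K+2$, then $\|(a_i^t\xi-\chi_ih)_{i\in U}\|\ge\gamma\|\xi\|$ for every real $h$ and every $\xi$ supported in $\{1,\dots,l,n\}$.*

Proof: Fix $U$ and $l$. If either statement fails, divide by the largest coefficient of $\mu$ or $\xi$. Then one of at most $L$ rows or columns lies within $\gamma\sqrt L$ of the span of the others, enlarged by $(\chi_i)_{i\in U}$ in case (b). This span has codimension at least $K$ and is independent of that row or column. The probability is therefore at most $L(\gamma\sqrt L/\tau)^K$. Sum over $l$ and over the at most $|\mathcal F|L^{5K}$ sets $U$. □

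Since $N\le2|\mathcal F|+1$, the exceptional event contributes at most $3L^{-K}\,\mathbb E|\mathcal F|^2\le1$ to $\mathbb EN$, by Theorem 2.3 and the choice of $c_1$. We now assume (a) and (b).

The *level* of a state with $\rho>0$ is the integer $\kappa$ with $r^{-\kappa-1}<\rho\le r^{-\kappa}$. Since $\rho\lesssim1$, we have $\kappa\ge-K$. Call the state *early* if $\kappa+4K<n$.

**Lemma 4.2.** *In an early state the following statements hold for $U\in\mathcal U$.*

*(a) If $\lambda_i\lesssim\theta$ for all $i\notin U$, then $|U|\ge\kappa-2K$.*

*(b) If $U=T(x)$, or if $|f_i|\lesssim\theta\rho^2$ for all $i\in U$, then $|U|\le\kappa+2K+1$.*

*Moreover, if $m\le n-7K$, then every state with $\rho>0$ is early.*

Proof: (a) Otherwise $l=|U|+K$ satisfies $l<\kappa-K$ and $l<n$. By (3.3) and (4.1), $\|y_{[l]}\|\lesssim\theta$. Let $\mu$ be the restriction of $\lambda$ to $U$. Then $\|(A^t\mu)_{[l]}\|\lesssim\theta$, while $\|\mu\|\ge1/m$. This contradicts Lemma 4.1(a).

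If $m\le n-7K$, the inequality $l<n$ is automatic, so this argument applies to $U=S$ in every state with $\rho>0$. It gives $\kappa\le m+2K$, which proves the last assertion.

(b) Put $l=\kappa+K$, and suppose that $|U|\ge l+K+2$. For $j>l$ we have $d_j\lesssim\theta\rho$.

As in Lemma 3.3, it follows that $\|x\|_\infty\ge1/2$ and $|x_j|\lesssim\theta\|x\|$ for $l<j<n$. If $U=T(x)$, setting these coordinates of $x$ to zero contradicts Lemma 4.1(b) with $h=h(x)$.

Likewise $|v_j|\lesssim\theta\rho^2$ for $j>l$. Also $\rho^2\lesssim\|v\|$, because $a_i^tv=\rho^2$ for a point of $S$. In the second case, setting the coordinates $l<j<n$ of $v$ to zero contradicts Lemma 4.1(b) with $h=\rho^2$. □

For consecutive states put $\Delta=\|D(y-y')\|/\rho$.

**Lemma 4.3.** *Consecutive early states of the same level satisfy*

$$\|\lambda-\lambda'\|\lesssim\theta^{-4}\Delta,\qquad |f_i-f_i'|\lesssim\theta^{-8}\rho^2\Delta\quad\text{for every }i.$$

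Proof: The vector $\lambda-\lambda'$ is supported in $T(x')$, which has at most $\kappa+2K+1$ elements. For $l=\kappa+4K<n$, (4.1) gives $\|(y-y')_{[l]}\|\lesssim\theta^{-4}\Delta$. Lemma 4.1(a) yields the first bound.

Both $S$ and $S'$ lie in $T(x')$ and have at least $\kappa-2K$ elements. Hence $U=S\cap S'$ satisfies $|S\setminus U|\le4K+1$ and $|U|\ge\kappa-6K-1$. In particular $U\in\mathcal U$.

Now put $l=\max\{\kappa-8K,0\}$. For $j>l$,

$$|v_j-v_j'|\le d_j\rho\Delta\lesssim\theta^{-8}\rho^2\Delta .$$

For $i\in U$ we have $a_i^t(v-v')=\chi_i(\rho^2-\rho'^2)$. If $l>0$, then $|U|\ge l+K+2$, and Lemma 4.1(b) gives the same bound for $\|(v-v')_{[l]}\|$. Finally, $\rho^2-\rho'^2\le2\rho^2\Delta$. The second bound follows from (2.1). □

**Theorem 4.4.** *In the Gaussian model of Section 1, let the weights satisfy (4.1) with $1<r\le2$. The expected number of states of $\mathcal N_W$ with $\rho>L^Cr^{-n}$ is at most $L^{O(1/\log r)}$. If $m\le n-C\log L/\log r$, then $\mathbb EN\le L^{O(1/\log r)}$.*

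Proof: Every state with $\rho>L^Cr^{-n}$ is early. Under the condition on $m$, all states but at most one are early, by Lemma 4.2. It therefore suffices to count early states.

Consider a block of consecutive early states of one level whose transitions have $\sum\Delta\le\theta^9$. Let $S$ be its first corral, and let $U^+$ and $U^-$ be the union and the intersection of all its corrals. Each $i\in U^+$ has $f_i=0$ somewhere in the block, and each $i\notin U^-$ has $\lambda_i=0$ somewhere. By Lemma 4.3, at the first state

$$|f_i|\lesssim\theta\rho^2\quad(i\in U^+),\qquad \lambda_i\lesssim\theta\quad(i\notin U^-).$$

If $|U^+|>\kappa+2K+1$, choose $S\subseteq U\subseteq U^+$ of size $\kappa+2K+2$. It differs from $S$ in at most $4K+2$ elements, so it lies in $\mathcal U$ and contradicts Lemma 4.2(b). If $|U^-|<\kappa-2K$, a set $U^-\subseteq U\subseteq S$ of size $\kappa-2K-1$ contradicts Lemma 4.2(a) in the same way. Hence $|U^+\setminus U^-|\le4K+1$, and the block has at most $W=2^{4K+2}$ states.

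Consequently any $W$ consecutive transitions within a level have $\sum\Delta>\theta^9$, and so $\sum\Delta^2>\theta^{18}/W$. By (3.2), the sum of $\Delta^2$ over the whole level is at most $4(m+1)$. The level thus has at most

$$W\big(4(m+1)W\theta^{-18}+1\big)$$

states. There are at most $n+K$ early levels. Since $\theta^{-1}\le2^K$ and $mn\le2^q$, the total is $2^{O(q)}=L^{O(1/\log r)}$. □

## 5. Concluding Remarks

For a polytope with positive weights the extra ray is harmless. Let $y^*$ solve (1.1) with $R=\emptyset$. By the optimality condition, $y^*$ stays optimal after adjoining $e_n$ if $y_n^*\ge0$, and after adjoining $-e_n$ if $y_n^*\le0$. Run $\mathcal N_P$ once with each ray. The answer of larger weighted norm is $y^*$, and our bounds apply to both runs by reflection. Thus the extension to rays in [7] supplies a provably good start even for bounded problems.

Arbitrary rays are handled by one more coordinate.

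**Corollary 5.1.** *In the Gaussian model of Section 1, with positive weights of width $b$, Problem (1.1) can be solved exactly by $\mathcal N_W$ in $L^{O(b)}$ expected arithmetic operations after one random coordinate is appended to the generators. In particular, with $d_j=L^{-j}$ it decides in expected polynomial time whether $0\in C(P)+Cone(R)$.*

Proof: Append to each generator an independent Gaussian coordinate of mean 1 and standard deviation $1/(2m)$, and give it weight zero. With probability at least $3/4$ all new coordinates are positive. Otherwise draw them again, which increases the expectation by a factor of at most $4/3$.

The start $x_0=e_{n+1}$ is then admissible. The last coordinate of $x$ stays equal to 1, so the algorithm ends in Step 3, whose test is the optimality condition of (1.1). The new value of $L$ is at most $L^2$, so the new width is at most $2b$. Apply Theorem 3.4. □

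Next consider the linear program

$$\max\{\,g^tu\mid g_i^tu+\beta_i\ge0,\ i=1,\dots,m-1\,\},\qquad u\in E^{n-1}.\tag{5.1}$$

Steepest descent on $-g^tu$ in the variables $u_j/d_j$ chooses the feasible direction $w$ that maximizes $g^tw-\frac12\sum_j(w_j/d_j)^2$, and follows it until a new constraint becomes tight.

**Corollary 5.2.** *Let all coefficients of (5.1) be independent Gaussian variables with means in $[-1,1]$ and standard deviations in $[\sigma,1]$. Let $d_j=L^{-\alpha j}$ for $j<n$, where $\alpha>0$. Start steepest descent at the origin when the origin is feasible, and count no steps otherwise. The expected number of steps needed to reach an optimum or an unbounded ray is at most $L^{O(1+1/\alpha)}$.*

Proof: Take the rays $(g_i,\beta_i)$ and the single point $g$, completed by an irrelevant Gaussian last coordinate. Put $d_n=0$ and $x=(u,1)$. At the end of Step 2 we have $v=(w,0)$ with $w_j=d_j^2(g+\sum_i\lambda_ig_i)_j$. Also $g_i^tw\ge0$ for every tight constraint, with equality when $\lambda_i>0$. These are the Karush–Kuhn–Tucker conditions for the steepest direction, and Step 4 is the ratio test. The width is at most $1+1/\alpha$, so Theorem 3.4 applies. □

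The absolute constants in our exponents are large, and the bounds do not compete with those for the shadow vertex method [1]. We assume exact arithmetic. For $\mathcal N_P$ we bound the main iterations, but not the work inside its recursive calls. For a constant ratio $r$ and $m>n-C\log L/\log r$, we have only a quasi-polynomial bound on the states with $\rho\le L^Cr^{-n}$, because Lemma 4.3 needs $4K$ coordinates beyond the current level. Finally, equal weights have width $n$, and our results give no polynomial bound for them.
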